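\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\clO}{\mathcal{O}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\qv}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Scaled quadratic variation by integration by parts]{Scaled quadratic variation of controlled paths and fractional diffusions by integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
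Leahy and Nilssen proved that finite $\gamma$-scaled quadratic variation passes from a path to the paths it controls, with an isometry formula and an error bound. From this they derived almost sure convergence rates for estimators of fractional diffusions. We give a short, self-contained proof of these results. One integration by parts replaces the sewing lemma and removes the loss of $\epsilon$ in the pathwise bound. It also shows that the error of the driving path needs to be controlled only in $L^1$ and at the final time, so that a variance computation suffices for the rates of the estimators. For Hurst index $H$ we obtain every convergence exponent below $\min(H/2,1-H)$, which equals the earlier threshold for $H\le\frac12$ and exceeds it for $H>\frac12$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Suppose that one trajectory of
\begin{equation}\label{eq:sde}
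\rmd y_t=u_t(y_t)\,\rmd t+\sum_{k=1}^K\sigma_k(y_t)\,\rmd z^k_t,\qquad t\in[0,T],
\end{equation}
is observed along a fine partition $\pi_n$, and that $z$ is a fractional Brownian motion (fBm) with Hurst index $H$. One would like to recover $H$, together with any parameters in the vector fields $\sigma_k$. Leahy and Nilssen \cite{LN} do this by means of the $\gamma$-scaled quadratic variation $\qv{x}^{(\gamma)}$, the limit of the sums of $(t_{i+1}-t_i)^\gamma(x_{t_{i+1}}-x_{t_i})^2$ over $\pi_n$.

Their main theorem \cite[Theorem 3.6]{LN} is deterministic. If a scalar path $y$ is controlled by an $\alpha$-H\"older path $z$ with finite $\gamma$-scaled quadratic variation, and $\gamma+3\alpha>1$, then
\[
\qv{y}^{(\gamma)}_t=\sum_{k,l=1}^K\int_0^t (y'_r)^k(y'_r)^l\,\rmd\qv{z^k,z^l}^{(\gamma)}_r .
\]
Moreover, the error along $\pi_n$ is $\clO(|\pi_n|^{\gamma+3\alpha-1}+D_n^{\alpha-\epsilon})$, where $D_n$ is the supremum over $[0,t]$ of the corresponding error for $z$. They combine this with a concentration estimate for fBm to obtain almost sure rates for solutions of \eqref{eq:sde} \cite[Theorem 4.6]{LN} and for the estimators \cite[Theorems 5.1, 5.4 and 5.5]{LN}. We prove these results as follows.
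\begin{enumerate}
\item \emph{Controlled paths} (Theorem \ref{thm:main}). The error bound in \cite{LN} rests on a sewing lemma for paths with jumps \cite{FZ} and an interpolation of variation norms. We instead replace the integrand by a moving average and integrate by parts. This gives $D_n^{\alpha}$ in place of $D_n^{\alpha-\epsilon}$, for every $\alpha\in(0,1]$ and either sign of $\gamma$. In fact, the bound involves the error for $z$ only through its $L^1$ norm and its final value.
\item \emph{Fractional diffusions} (Theorem \ref{thm:diffusion}). The argument in \cite{LN} uses the Hanson--Wright inequality, Gershgorin's theorem, separate covariance estimates for $H\le\frac12$ and $H>\frac12$, and polarization. We use one variance bound, valid for all $H$ and all pairs of components, and the Laplace transform of a squared Gaussian variable. The threshold for the convergence exponent rises from $\min(H/2,H(1-H))$ to $\min(H/2,1-H)$.
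\item \emph{Estimators} (Theorems \ref{thm:hurst} and \ref{thm:theta}). Because the pathwise bound is an $L^1$ bound, these need no exponential tail estimate: the variance bound and Fubini's theorem are enough (Remark \ref{rem:dyadic}). No perturbation theorem for least squares is needed either.
\end{enumerate}

Quadratic variation along a sequence of partitions goes back to F\"ollmer \cite{Fol}. Pathwise isometry formulas without rates appear in \cite[Theorem 2.1]{AC} and \cite[Theorem 2.1]{CP}, and more recently, for a self-normalized scaling, in \cite[Theorem 3.1]{BDS}. For Gaussian processes, almost sure limits of scaled quadratic variations were obtained by Gladyshev \cite{Gla} along dyadic partitions, and by Klein and Gin\'e \cite{KG} along more general ones using exponential tail bounds. Kubilius and Mishura \cite{KM} gave rates for scalar equations with $H>\frac12$. Liu and Tindel \cite{LT} use discrete rough path methods to prove central limit theorems for variations of controlled processes. We do not study fluctuations, and we do not claim that our rates are optimal.

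The notion of scaled variation used here and the estimators are taken from \cite{LN}, as is the reduction to a weighted covariation of $z$. Our tools are classical. Lemma \ref{lem:ibp} is a variant of Koksma's inequality, whose versions for continuous integrands are discussed in \cite[Chapter 2, Section 5]{KN}; see also \cite{Lind}, where the integrand is smoothed by splines and moving averages. For a difference of two distribution functions, the lemma is, up to a constant, the familiar bound for H\"older test functions by a power of the Wasserstein distance. The Laplace transform computation in Section \ref{sec:fbm} is the standard one for weighted $\chi^2$ variables; compare \cite[Lemma 1]{LM}. Our contribution is to show that these elementary facts, both proved below, suffice.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:sqv} proves the pathwise theorem. Section \ref{sec:fbm} treats fBm and fractional diffusions, and Section \ref{sec:est} treats the estimators.

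\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}

Vectors and matrices carry the Euclidean inner product $a\cdot b$ and norm $|a|$, and $a\otimes b=ab^\top$ for vectors $a,b$. For a path $x$ on $[0,T]$ we write $\delta x_{st}=x_t-x_s$, and we denote its supremum norm by $\|x\|_\infty$ and its total variation by $[x]_{\BV}$. For a function of two times, let $[R]_\alpha=\sup_{s<t}|R_{st}|/(t-s)^\alpha$. We set $[x]_\alpha=[\delta x]_\alpha$ and $\|x\|_\alpha=\|x\|_\infty+[x]_\alpha$, and write $x\in C^\alpha$ if this is finite. Stieltjes integrals $\int_0^t$ are taken over $(0,t]$. Throughout, $\Pi=\{\pi_n\}$ is a sequence of partitions of $[0,T]$ into $\#\pi_n$ intervals whose mesh $|\pi_n|$ tends to zero.

\subsection{Controlled paths and differential equations}

\begin{definition}
Let $\alpha\in(0,1]$, $\eta\in[\alpha,2\alpha]$ and $z\in C^\alpha([0,T];\R^K)$. A path $y:[0,T]\to\R$ is \emph{controlled by $z$ to order $\eta$}, with derivative $y'\in C^\alpha([0,T];\R^K)$, if the remainder $y^\sharp_{st}=\delta y_{st}-y'_s\cdot\delta z_{st}$ satisfies $[y^\sharp]_\eta<\infty$.
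\end{definition}

The case $\eta=2\alpha$ is Gubinelli's notion \cite{Gub}, which is the one used in \cite{LN}. We allow smaller $\eta$ because a drift leaves a remainder of size $t-s$, which is not $\clO((t-s)^{2\alpha})$ when $\alpha>\frac12$.

Let $u:[0,T]\times\R^d\to\R^d$ be continuous, let $\sigma_1,\dots,\sigma_K\in C^1(\R^d;\R^d)$, and put $\sigma_k[f]=\sigma_k\cdot\nabla f$. Given $z\in C^\alpha$, we call $y\in C^\alpha([0,T];\R^d)$ an \emph{$\alpha$-solution} of \eqref{eq:sde} if
\begin{equation}\label{eq:solution}
\delta y_{st}=\int_s^tu_r(y_r)\,\rmd r+\sum_{k=1}^K\sigma_k(y_s)\,\delta z^k_{st}+\clO\big((t-s)^{2\alpha}\big)
\end{equation}
uniformly in $s<t$. This condition is part of the definition of a Young or rough solution in \cite[Definition 2.4]{LN}. We use nothing else about solutions, so no rough path lift will appear.

\begin{lemma}\label{lem:chain}
If $y$ is an $\alpha$-solution and $f\in C^2(\R^d)$, then $f(y)$ is controlled by $z$ to order $\min(2\alpha,1)$, with derivative $(\sigma_k[f](y))_{1\le k\le K}$.
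\end{lemma}

\begin{proof}
Since $y$ is bounded, Taylor's formula gives $\delta f(y)_{st}=\nabla f(y_s)\cdot\delta y_{st}+\clO((t-s)^{2\alpha})$. Insert \eqref{eq:solution}, in which the integral is $\clO(t-s)$. The derivative lies in $C^\alpha$ because $\sigma_k[f]$ is continuously differentiable.
\end{proof}

\subsection{Fractional Brownian motion}

An $\R^K$-valued fBm $B$ with index $H\in(0,1)$ starts at zero and has independent, continuous, centered Gaussian components with $\E(\delta B^k_{st})^2=|t-s|^{2H}$. Almost surely, $B\in C^\alpha$ for all $\alpha<H$. For $h>0$, the normalized increments $G_i=h^{-H}(B_{ih}-B_{(i-1)h})$ satisfy $\E(G^k_iG^k_j)=\rho(i-j)$, where
\begin{equation}\label{eq:rho}
\rho(m)=\tfrac12\big(|m+1|^{2H}-2|m|^{2H}+|m-1|^{2H}\big),\qquad |\rho(m)|\le C(1+|m|)^{2H-2}.
\end{equation}
The bound follows from Taylor's formula for $|m|\ge2$ and from $|\rho|\le1$ otherwise.

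\section{Scaled quadratic variation}\label{sec:sqv}

For $\gamma\in\R$ and $z:[0,T]\to\R^K$, consider the right-continuous step function
\[
\qv{z}^{(\gamma),n}_t=\sum_{[s,r]\in\pi_n,\ r\le t}(r-s)^\gamma\,\delta z_{sr}\otimes\delta z_{sr}\in\R^{K\times K}.
\]
Its entries are the scaled covariations $\qv{z^k,z^l}^{(\gamma),n}_t$. For a scalar path it is real-valued.

\begin{definition}
We write $z\in\mathcal V^\gamma_\Pi$ if $\qv{z}^{(\gamma),n}$ converges pointwise on $[0,T]$ to a continuous function $\qv{z}^{(\gamma)}$ of bounded variation. In that case we put $\xi^n=\qv{z}^{(\gamma),n}-\qv{z}^{(\gamma)}$.
\end{definition}

The increments of $\qv{z}^{(\gamma),n}$ and of $\qv{z}^{(\gamma)}$ are positive semidefinite, so their norms are at most their traces. Hence there is an $n_0$ such that for all $n\ge n_0$,
\begin{equation}\label{eq:bv}
\|\xi^n\|_\infty\le[\xi^n]_{\BV}\le\tr\qv{z}^{(\gamma),n}_T+\tr\qv{z}^{(\gamma)}_T\le1+2\tr\qv{z}^{(\gamma)}_T=:V.
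\end{equation}

\subsection{Scaled quadratic variation of controlled paths}

The following lemma takes the place of the sewing argument. We average the integrand over a window whose length is the $L^1$ norm of the integrator.

\begin{lemma}\label{lem:ibp}
Let $\alpha\in(0,1]$ and $\phi\in C^\alpha([0,T];\R^m)$. Let $\xi:[0,T]\to\R^m$ be right-continuous and of bounded variation, with $\xi_0=0$. Then for all $t\in[0,T]$,
\[
\Big|\int_0^t\phi_r\cdot\rmd\xi_r\Big|\le\|\phi\|_\infty|\xi_t|+[\phi]_\alpha\big(1+[\xi]_{\BV}\big)\Big(\int_0^t|\xi_r|\,\rmd r\Big)^\alpha .
\]
\end{lemma}

\begin{proof}
Put $\phi_r=\phi_T$ for $r>T$. Take $\ell>\int_0^t|\xi_r|\,\rmd r$ and let $\psi_r=\ell^{-1}\int_r^{r+\ell}\phi_s\,\rmd s$. Write $\phi=\psi+(\phi-\psi)$ and integrate the first summand by parts:
\[
\int_0^t\phi_r\cdot\rmd\xi_r=\psi_t\cdot\xi_t-\frac1\ell\int_0^t(\phi_{r+\ell}-\phi_r)\cdot\xi_r\,\rmd r+\int_0^t(\phi_r-\psi_r)\cdot\rmd\xi_r .
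\]
Both $|\phi_{r+\ell}-\phi_r|$ and $|\phi_r-\psi_r|$ are at most $[\phi]_\alpha\ell^\alpha$. The three terms are therefore bounded by $\|\phi\|_\infty|\xi_t|$, by $[\phi]_\alpha\ell^\alpha$ and by $[\phi]_\alpha\ell^\alpha[\xi]_{\BV}$. Let $\ell$ decrease to $\int_0^t|\xi_r|\,\rmd r$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1]$, $\eta\in[\alpha,2\alpha]$ and $\gamma\in\R$ satisfy $\gamma+\alpha+\eta>1$. Let $z\in C^\alpha([0,T];\R^K)\cap\mathcal V^\gamma_\Pi$, and let $y$ be controlled by $z$ to order $\eta$. Then $y\in\mathcal V^\gamma_\Pi$ and
\begin{equation}\label{eq:isometry}
\qv{y}^{(\gamma)}_t=\int_0^t(y'_r\otimes y'_r)\cdot\rmd\qv{z}^{(\gamma)}_r,\qquad t\in[0,T].
\end{equation}
Moreover, for all $n\ge n_0$ and $t\in[0,T]$,
\begin{align}
\big|\qv{y}^{(\gamma),n}_t-\qv{y}^{(\gamma)}_t\big|
&\le C\Big(|\pi_n|^{\gamma+\alpha+\eta-1}+|\xi^n_t|+\Big(\int_0^t|\xi^n_r|\,\rmd r\Big)^\alpha\Big)\label{eq:L1}\\
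&\le C'\Big(|\pi_n|^{\gamma+\alpha+\eta-1}+\sup_{r\le t}|\xi^n_r|^\alpha\Big),\label{eq:sup}
\end{align}
where $C$ and $C'$ depend only on $\alpha$, $\eta$, $T$, $[z]_\alpha$, $\tr\qv{z}^{(\gamma)}_T$, $\|y'\|_\alpha$ and $[y^\sharp]_\eta$.
\end{theorem}

\begin{proof}
Let $\phi=y'\otimes y'$, so that $\|\phi\|_\alpha\le\|y'\|_\alpha^2$. Since $\alpha\le\eta\le2\alpha$, we have for $s<r$
\[
\delta y_{sr}-y'_r\cdot\delta z_{sr}=y^\sharp_{sr}-\delta y'_{sr}\cdot\delta z_{sr}=\clO\big((r-s)^\eta\big),
\qquad
\delta y_{sr}+y'_r\cdot\delta z_{sr}=\clO\big((r-s)^\alpha\big).
\]
The product of these is $(\delta y_{sr})^2-\phi_r\cdot(\delta z_{sr}\otimes\delta z_{sr})=\clO((r-s)^{\alpha+\eta})$. Multiply by $(r-s)^\gamma$ and sum over $[s,r]\in\pi_n$ with $r\le t$. The terms containing $\phi$ add up to $\int_0^t\phi_r\cdot\rmd\qv{z}^{(\gamma),n}_r$, and so
\[
\qv{y}^{(\gamma),n}_t-\int_0^t\phi_r\cdot\rmd\qv{z}^{(\gamma)}_r=\int_0^t\phi_r\cdot\rmd\xi^n_r+\clO\big(T|\pi_n|^{\gamma+\alpha+\eta-1}\big).
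\]
By Lemma \ref{lem:ibp} and \eqref{eq:bv}, this difference is bounded by the right-hand side of \eqref{eq:L1}. That bound tends to zero, because $\xi^n\to0$ pointwise and boundedly. This proves \eqref{eq:isometry} and \eqref{eq:L1}. The limit \eqref{eq:isometry} is continuous and of bounded variation because $\qv{z}^{(\gamma)}$ is. Finally, \eqref{eq:sup} follows from $|\xi^n_t|\le V^{1-\alpha}|\xi^n_t|^\alpha$ and $\int_0^t|\xi^n_r|\,\rmd r\le T\sup_{r\le t}|\xi^n_r|$.
\end{proof}

\begin{remark}
Taking $\eta=2\alpha$ and using $|\xi^n_r|^\alpha\le V^\alpha|\xi^n_r|^{\alpha-\epsilon}$ for $0<\epsilon<\alpha$, we obtain \cite[Theorem 3.6]{LN}, without its restrictions $\alpha>\frac13$ and $\gamma>0$.\footnote{The norm in \cite{LN} is an essential supremum, which does not see a jump of $\xi^n$ at the endpoint $t$. Such a jump has size at most $[z]_\alpha^2|\pi_n|^{\gamma+2\alpha}$ and is absorbed by the first term of \eqref{eq:L1}.} Exponents $\gamma\le0$ are needed below when $H\ge\frac12$.
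\end{remark}

\section{Convergence rates for fractional Brownian motion and fractional diffusions}\label{sec:fbm}

From now on the partitions are uniform, $z=B$ is an $\R^K$-valued fBm with index $H\in(0,1)$, and $\gamma=1-2H$. We write $\xi^n_t=\qv{B}^{(1-2H),n}_t-tI$, where $I$ is the identity matrix.

\begin{proposition}\label{prop:fbm}
Almost surely, $\|\xi^n\|_\infty=\clO(|\pi_n|^\kappa)$ for all $0<\kappa<\min(\frac12,2-2H)$. In particular, $B\in\mathcal V^{1-2H}_\Pi$ and $\qv{B}^{(1-2H)}_t=tI$.
\end{proposition}

\begin{proof}
It suffices to treat one value of $\kappa$ and the sequence with $\#\pi_n=n$, which contains every uniform partition. Let $h=T/n$. For $jh\le t<(j+1)h$, the $(k,l)$ entry of $\xi^n_t$ differs by at most $h$ from the centered variable
\[
Z=h\sum_{i=1}^j\big(G^k_iG^l_i-\mathbf 1_{k=l}\big).
\]
By Wick's formula, the summands with indices $i$ and $i'$ have covariance $(1+\mathbf 1_{k=l})\rho(i-i')^2$. By \eqref{eq:rho} we have $\rho(m)^2\le C(1+|m|)^{-2\kappa}$, and $2\kappa<1$. Hence
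\begin{equation}\label{eq:variance}
\E Z^2\le2h^2n\sum_{|m|<n}\rho(m)^2\le Cn^{-2\kappa}=:v^2,
\end{equation}
where $C=C(H,\kappa,T)$.

Now $Z$ is a centered quadratic form in a centered Gaussian vector. After diagonalization, it has the law of a finite sum $\sum_m\lambda_m(g_m^2-1)$, where the $g_m$ are independent standard Gaussians and $2\sum_m\lambda_m^2=\E Z^2\le v^2$. For $|a|\le\frac14$,
\[
\ln\E e^{a(g_1^2-1)}=-a-\tfrac12\ln(1-2a)\le2a^2 .
\]
Taking $a=\pm\lambda_m/(4v)$ gives $\E e^{\pm Z/(4v)}\le e^{1/16}$, so $\bbP(|Z|>12v\ln n)\le3n^{-3}$ by Markov's inequality. There are $K^2n$ choices of $(j,k,l)$ with $j\ge1$. The Borel--Cantelli lemma thus gives $\|\xi^n\|_\infty=\clO(n^{-\kappa}\ln n)$ almost surely. Starting from a slightly larger $\kappa$ removes the logarithm.
\end{proof}

By a \emph{pathwise solution} of \eqref{eq:sde} we mean a process that is almost surely an $\alpha$-solution, with $z=B$, for every $\alpha<H$. Put
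\[
\nu_H=\min(H/2,\,1-H).
\]

\begin{theorem}\label{thm:diffusion}
Let $y$ be a pathwise solution of \eqref{eq:sde}. Almost surely, for all $f\in C^2(\R^d)$ and $0<\nu<\nu_H$,
\begin{equation}\label{eq:diffusion}
\sup_{t\in[0,T]}\Big|\qv{f(y)}^{(1-2H),n}_t-\sum_{k=1}^K\int_0^t|\sigma_k[f](y_r)|^2\,\rmd r\Big|=o(|\pi_n|^\nu).
\end{equation}
\end{theorem}

\begin{proof}
Let $\eta=\min(2\alpha,1)$. As $\alpha\uparrow H$ and $\kappa\uparrow\min(\frac12,2-2H)$,
\[
\gamma+\alpha+\eta-1\to\min(H,1-H),\qquad\alpha\kappa\to\min\big(H/2,\,2H(1-H)\big).
\]
Both limits are at least $\nu_H$, since $2H(1-H)\ge\min(H,1-H)$. Fix $\alpha$ and $\kappa$ for which both exponents exceed $\nu$. By Lemma \ref{lem:chain} and Proposition \ref{prop:fbm}, Theorem \ref{thm:main} applies to $f(y)$. It bounds the left-hand side of \eqref{eq:diffusion} by $\clO(|\pi_n|^{\gamma+\alpha+\eta-1}+|\pi_n|^{\alpha\kappa})$.
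\end{proof}

\begin{remark}\label{rem:dyadic}
The estimators below use only dyadic partitions and $t=T$. In that case the second paragraph of the proof of Proposition \ref{prop:fbm} can be omitted. Indeed, when $\#\pi_n=2^n$, the variance bound \eqref{eq:variance} gives $\sup_t\E|\xi^n_t|\le C2^{-n\kappa}$. By Fubini's theorem, for $0<\kappa'<\kappa$ and each fixed $t$,
\[
\E\sum_{n\ge1}2^{n\kappa'}\Big(|\xi^n_t|+\int_0^T|\xi^n_r|\,\rmd r\Big)<\infty,
\]
so the expression in parentheses is almost surely $\clO(2^{-n\kappa'})$. In particular, $\xi^n_t\to0$ on a countable dense set of times containing $T$. This extends to all $t$, because $t\mapsto a\cdot\qv{B}^{(1-2H),n}_ta$ is nondecreasing for every $a\in\R^K$. Now \eqref{eq:L1} gives the rate in \eqref{eq:diffusion} at $t=T$.
\end{remark}

\begin{remark}\label{rem:compare}
The rate in \cite[Theorem 4.6]{LN}, stated for $H>\frac13$, is $\clO(\delta_n^{H-\epsilon})$. Here
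\[
\delta_n=\sqrt{Tg(\#\pi_n)}\;|\pi_n|^{\min(1/2,\,1-H)}
\]
and $g$ is any function with $\sum_n\#\pi_ne^{-g(\#\pi_n)}<\infty$. Summability forces $g(\#\pi_n)\to\infty$. For $0<\epsilon<H$ and large $n$ we therefore have $\delta_n^{H-\epsilon}\ge|\pi_n|^\nu$ with $\nu=(H-\epsilon)\min(\frac12,1-H)<\nu_H$. So \eqref{eq:diffusion} implies that rate, with any positive constant for large $n$. The auxiliary estimate for $B$ itself in \cite[Proposition 4.3]{LN} is more precise than Proposition \ref{prop:fbm} when $H\le\frac12$, but the theorem does not need this precision.

The limit formula in \cite[Theorem 4.6]{LN} is worded for arbitrary partitions with vanishing mesh, while its proof treats uniform ones, as ours does. Some restriction is necessary: for arbitrary deterministic partitions with vanishing mesh, almost sure convergence can fail even for Brownian motion \cite{Vega}.
\end{remark}

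\section{Parameter estimation for fractional diffusions}\label{sec:est}

Let $\#\pi_n=2^n$, let $y$ be a pathwise solution of \eqref{eq:sde}, and fix $0<\nu<\nu_H$. By Remark \ref{rem:compare}, the rates below imply those of \cite[Section 5]{LN}.

\subsection{The Hurst index}

The estimator of \cite{LN} is
\[
H_n=\frac12\bigg(1-\log_2\frac{\tr\qv{y}^{(0),n+1}_T}{\tr\qv{y}^{(0),n}_T}\bigg).
\]
Let $A=\sum_k\int_0^T|\sigma_k(y_r)|^2\,\rmd r$. The condition $A>0$, which is implicit in \cite{LN}, says that the noise acts on the observed trajectory.

\begin{theorem}\label{thm:hurst}
Almost surely on $\{A>0\}$, we have $H_n-H=\clO(2^{-n\nu})$.
\end{theorem}

\begin{proof}
Let $A_n=\tr\qv{y}^{(1-2H),n}_T=|\pi_n|^{1-2H}\tr\qv{y}^{(0),n}_T$. As in \cite{LN}, we have $H-H_n=\frac12\log_2(A_{n+1}/A_n)$. Applying \eqref{eq:diffusion} to the coordinate functions gives $A_n=A+\clO(2^{-n\nu})$, and the claim follows.
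\end{proof}

Replacing $H$ by $H_n$ in $\qv{f(y)}^{(1-2H),n}_t$ multiplies it by $|\pi_n|^{2(H-H_n)}$. Theorem \ref{thm:hurst}, applied with a slightly larger $\nu$, shows that on $\{A>0\}$
\begin{equation}\label{eq:plugin}
|\pi_n|^{2(H-H_n)}=\exp\big(\clO(n|H-H_n|)\big)=1+o(2^{-n\nu}).
\end{equation}
On this event, \eqref{eq:diffusion} therefore remains true with $H_n$ in place of $H$.

\subsection{Linearly parameterized vector fields}

Now let the noise vector fields in \eqref{eq:sde} be $\theta_k\sigma_k$, with unknown $\theta_k\ge0$, and put $\beta_k=\theta_k^2$. Given $f_1,\dots,f_M\in C^2(\R^d)$, define $X\in\R^{M\times K}$ and $Y,Y_n,\bar Y_n\in\R^M$ by
\[
X^{mk}=\int_0^T|\sigma_k[f_m](y_r)|^2\,\rmd r,\quad Y=X\beta,\quad Y^m_n=\qv{f_m(y)}^{(1-2H),n}_T,\quad\bar Y^m_n=\qv{f_m(y)}^{(1-2H_n),n}_T .
\]
Let $X_n$ be the left-point Riemann sum for $X$ along $\pi_n$. The estimators $\beta_n$ and $\bar\beta_n$ of \cite{LN} minimize $|Y_n-X_nb|$ and $|\bar Y_n-X_nb|$, respectively, over $b\in\R^K$. The estimators $\theta_n$ and $\bar\theta_n$ are their componentwise square roots.

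\begin{theorem}\label{thm:theta}
Almost surely on the event that $X$ has rank $K$ and $Y\ne0$,
\[
|\beta_n-\beta|+|\bar\beta_n-\beta|=\clO(2^{-n\nu}).
\]
On the same event, $|\theta_{n,k}-\theta_k|+|\bar\theta_{n,k}-\theta_k|=\clO(2^{-n\nu})$ for each $k$ with $\theta_k>0$.
\end{theorem}

\begin{proof}
The integrands defining $X$ are $\nu$-H\"older because $\nu<H$, so $X_n-X=\clO(2^{-n\nu})$. By \eqref{eq:diffusion}, $Y_n-Y=\clO(2^{-n\nu})$. Since $Y\ne0$, some $\theta_k\sigma_k(y)$ does not vanish identically. Thus \eqref{eq:plugin} applies and gives $\bar Y_n-Y=\clO(2^{-n\nu})$. The least squares solution $(X,Y)\mapsto(X^\top X)^{-1}X^\top Y$ is a smooth function on the open set where $X$ has rank $K$, and its value at $(X,X\beta)$ is $\beta$. This proves the first claim. The second follows because the square root is smooth near $\beta_k>0$.
\end{proof}

\end{document}
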